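\documentclass[leqno]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{propo}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{assum}[theo]{Assumption}
\newtheorem{rem}[theo]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\dl}{\mathrm{d}}
\newcommand{\ve}{\varepsilon}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Eh}{\widehat{\mathcal{E}}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\JFO}{J^{\mathrm{FO}}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title[A sharp bound for finite-window control]{A Sharp Doubly Exponential Bound for Finite-Window LQG Control with Matched Noise and Discrete Observations}
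\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider linear quadratic Gaussian control in continuous time with discrete observations of prescribed accuracy. The controller retains only a linear summary of its data, such as a sliding window, and acts only in directions that the process noise also excites. Suppose that the best measurable policy exceeds the full-information cost by at most $\gamma$, in units set by the noise and the control penalty. We prove that one explicit affine policy has excess cost at most $\gamma/(1-2\sqrt\gamma)^2$ if $\gamma<1/4$, and at most $\exp(Ce^\gamma/\gamma)$ if $\gamma\ge1$, with $C$ universal. This policy is the first iterate of the Pontryagin scheme of Bayer, Ben Naamia, von Schwerin and Tempone, computed exactly and started from the fully observed value function.

The second bound is sharp up to the value of $C$. For every large $\gamma$, every window length and every polynomial degree, we construct a two-dimensional problem in which a policy using only the latest observation has excess cost at most $\gamma$, while all polynomial policies of that degree and window length have excess cost at least $\exp(ce^\gamma/\gamma)$. The same holds for ReLU or sigmoidal networks of any fixed architecture. Thus further iterations, a richer fixed ansatz of these kinds and a longer fixed window all leave the worst-case order unchanged.
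\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A controller that receives many measurements seldom keeps all of them. In the particle scheme that Bayer, Ben Naamia, von Schwerin and Tempone \cite{BBST} derive from their belief-space maximum principle, the policy depends on a window of the $K$ latest observations. It is obtained by minimising a conditional Hamiltonian, and both the policy and the adjoint are fitted by regression in a parametric family. In their scalar linear quadratic Gaussian (LQG) experiment, $K=1$ already gives a cost that is statistically indistinguishable from the optimum.

Once observations are discarded, however, the separation principle no longer applies. The controller can use the plant to pass information to its future self, and the best window policy need not be affine. We ask what such a scheme can guarantee relative to the best policy with the same memory. We also ask how much the guarantee improves if one iterates longer, enlarges the ansatz or widens the window. For LQG problems with matched noise we answer both questions, in the worst case, up to a universal constant in the exponent.

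\subsection{Literature review}

The conditions in \cite{BBST} are necessary conditions, and the accompanying algorithm seeks locally optimal policies. The fully observed value serves there as a lower envelope \cite[Proposition~2.10]{BBST}. The sequel \cite{BBST2} obtains a posteriori lower bounds by information relaxation. These apply to all policies that use the full history, so they do not detect the loss caused by forgetting. For memory-limited control, Tottori and Kobayashi \cite{TK} give a forward-backward sweep that decreases the cost monotonically but need not reach a global optimum.

Kara and Y\"uksel \cite{KY} and Demirci, Kara and Y\"uksel \cite{DKY} show that long windows are nearly optimal under filter stability. Kim \cite{Kim} gives a sufficient window length for a restarted Kalman filter. Bozkurt et al.\ \cite{BMNO} bound the suboptimality of certainty equivalent policies. Our comparison is different: the memory is arbitrary but fixed, the benchmark is the best nonlinear policy with that memory, and no stability is assumed.

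Witsenhausen \cite{Wit} showed that forgetting can make affine policies suboptimal, and Mitter and Sahai \cite{MS} showed by quantisation that the cost ratio is unbounded. Related separations are known for memoryless chains \cite{LM,PW} and for two controllers on an infinite horizon \cite{PS}. Grover, Park and Sahai \cite{GPS} match lattice strategies to sphere-packing lower bounds, and Lu and Li \cite{LL} determine when affine policies solve Witsenhausen's problem. These results concern particular families of problems. We know of no earlier bound on the best affine excess cost in terms of the optimal one that is uniform over dimensions, horizons and linear memories.

Several of our tools are borrowed. The interpretation of control energy as relative entropy goes back to F\"ollmer \cite{Fol}; see also \cite{Leh}. Our matching assumption is an inequality version of the one used in path integral control \cite{Kap}. Pacelli and Theodorou \cite{PT} also derive lower bounds from the Gibbs variational principle, with a reference law in which the sensor is decoupled from the state. Ours is the fully observed optimal loop. Averaging the fully observed Hamiltonian over the belief is the QMDP rule of \cite{LCK}. Finally, our example uses the idea of \cite{Wit,MS} of moving a variable onto a discrete set so that it can be decoded later, and our packing argument is in the spirit of \cite{GPS}.

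\subsection{Our contribution}

We assume prescribed observation noise, a linear memory, and $\lambda BR^{-1}B^\top\preceq\sigma\sigma^\top$ for some $\lambda>0$. The last condition holds whenever the diffusion is nondegenerate. We measure a policy by its normalised excess $\Ex=2(J-\JFO)/\lambda$ over the fully observed optimal cost.

First, we prove a guarantee (Theorem~\ref{thm:upper}). Let $\Ex^\star$ be the infimum of $\Ex$ over all measurable policies, and let $\Eh$ be the excess of the affine policy extracted from the lower envelope. Then $\Eh\le\Ex^\star(1+O(\sqrt{\Ex^\star}))$ as $\Ex^\star\to0$. For large $\Eh$, the guarantee is equivalent to the lower bound
\begin{equation}\label{eq:intro}
\Ex^\star\ \ge\ \log\log\Eh+\log\log\log\Eh-O(1).
\end{equation}
The constants do not depend on the dimensions, the horizon, the coefficients, the observation times or the memory.

Second, we show that \eqref{eq:intro} is sharp up to the additive constant, including its second term (Theorem~\ref{thm:lower}). The example has two states and two sensors, one of which deteriorates at a prescribed time.

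Third, we show that \eqref{eq:intro} remains sharp when $\Eh$ is replaced by the best excess attainable with any fixed window length and any fixed bound on the number of monotone pieces of the policy along lines (Corollary~\ref{cor:main}). This covers all exact iterates of the scheme in \cite{BBST} started from a quadratic function, as well as polynomials, Gaussian kernel expansions and standard networks of fixed size. The example is chosen after the window length and the ansatz.

\subsection{Organization of the paper}

Section~\ref{sec:upper} formulates the problem and proves the guarantee. Section~\ref{sec:lower} constructs the matching example. Section~\ref{sec:conclusion} discusses the scope of the results. The longer proofs are given in Appendices~\ref{app:A} and~\ref{app:B}.

\subsection{Notation}

We write $\Law(U)$ for the law of $U$, $\Nn_p$ for the standard Gaussian measure on $\R^p$, and $p_s$ for the density of $\Nn(0,s)$. Relative entropy is denoted by $\KL(\cdot\,\|\,\cdot)$, and logarithms are natural. Euclidean and Hilbert norms are written $|\cdot|$. In estimates, $c$ and $C$ are positive universal constants that may change from line to line, and subscripts indicate any further dependence.

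\section{Partially Observed LQG Control with Truncated Memory}
\label{sec:upper}

\subsection{Problem formulation}

Let $0=t_0<t_1<\dots<t_{N_o}<t_{N_o+1}=T$. We use the model of \cite[Example~2.3]{BBST} with deterministic noise levels $\beta_n$:
\begin{equation}\label{eq:model}
\begin{aligned}
\dl X_t&=(AX_t+B\alpha_t)\,\dl t+\sigma\,\dl W_t, & X_0&=\bar x_0+\Sigma_0^{1/2}\zeta,\\
Y_{t_n}&=\mathsf CX_{t_n}+\diag(\beta_n)\,\xi_n, & n&=1,\dots,N_o.
\end{aligned}
\end{equation}
The standard Gaussian vectors $\zeta\in\R^{d_x}$, $\xi_n\in\R^{d_y}$ and the Brownian motion $W$ in $\R^{d_w}$ are independent. For $R\succ0$ and $Q,Q_T\succeq0$, the cost is
\[
J(\alpha)=\frac12\,\E\Big[\int_0^T\big(X_t^\top QX_t+\alpha_t^\top R\alpha_t\big)\dl t+X_T^\top Q_TX_T\Big].
\]

\begin{defi}[Memory and policies]
A \emph{linear memory} is a process $Z_t=M_n(Y_{t_1},\dots,Y_{t_n})$, $t\in[t_n,t_{n+1})$, where the $M_n$ are prescribed linear maps. The \emph{window of length $K$} keeps the last $\min\{K,n\}$ observations. A \emph{policy} is a feedback $\alpha_t=\pi(t,Z_t)$ with $\pi$ Borel and $\E\int_0^T|\alpha_t|^2\dl t<\infty$.
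\end{defi}

Since $Z$ is constant between observations, the closed loop is constructed one interval at a time.

\begin{assum}[Matched noise]\label{ass:match}
A number $\lambda>0$ is given such that $\lambda BR^{-1}B^\top\preceq\sigma\sigma^\top$.
\end{assum}

Such a $\lambda$ exists exactly when the range of $B$ lies in that of $\sigma$. With $\sigma^+$ the pseudoinverse, the matrix $\Gamma=\sqrt\lambda\,\sigma^+BR^{-1/2}$ then has operator norm at most $1$ and satisfies $\sigma\Gamma=\sqrt\lambda\,BR^{-1/2}$. The assumption is in force throughout.

\subsection{The lower envelope and the envelope policy}

Let $S$ solve $-\dot S=A^\top S+SA-SBR^{-1}B^\top S+Q$ with $S_T=Q_T$, and put $G_t=R^{-1}B^\top S_t$. The fully observed problem has optimal feedback $-G_tx$, value function
\[
\underline U_t(x)=\frac12x^\top S_tx+\frac12\int_t^T\trace(\sigma^\top S_s\sigma)\,\dl s,
\]
and optimal cost $\JFO=\E\,\underline U_0(X_0)$. For a policy $\alpha$, define the control error and its accumulated energy by
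\[
\eta_t=\lambda^{-1/2}R^{1/2}(\alpha_t+G_tX_t),\qquad \Ex_t=\E\int_0^t|\eta_s|^2\dl s .
\]
It\^o's formula for $\underline U_t(X_t)$ and completion of the square give
\[
\Ex(\alpha):=\frac2\lambda\big(J(\alpha)-\JFO\big)=\Ex_T.
\]
We call $\Ex(\alpha)$ the \emph{excess} of $\alpha$, and write $\Ex^\star$ for its infimum over all policies with the given memory.

Given a candidate adjoint $U_t(x,z)$, the extraction step of \cite[Section~3.3]{BBST} minimises the conditional Hamiltonian. In our model this means
\begin{equation}\label{eq:extract}
\alpha_t=-R^{-1}B^\top\,\E\big[\nabla_xU_t(X_t,Z_t)\mid Z_t\big],
\end{equation}
where the expectation refers to the closed loop being generated. The scheme then replaces $U$ by the cost-to-go of $\alpha$ and repeats. We call it \emph{exact} when both steps are performed without sampling, discretisation or regression error.

\begin{lem}[Extraction from a quadratic adjoint]\label{lem:affine}
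If $U_t$ is a polynomial of degree at most two in $(x,z)$ with bounded measurable coefficients, then \eqref{eq:extract} defines an affine policy with bounded coefficients. For a window, all subsequent iterates of the exact scheme are affine.
\end{lem}

\begin{proof}
Suppose the policy is affine before $t_n$. Then $(X_{t_n},Z_{t_n})$ is Gaussian, so $\E[X_{t_n}\mid Z_{t_n}]$ is affine in $Z_{t_n}$. On $[t_n,t_{n+1})$, the mean $\bar X_t=\E[X_t\mid Z_{t_n}]$ solves the linear equation
\[
\dot{\bar X}_t=A\bar X_t-BR^{-1}B^\top\nabla_xU_t(\bar X_t,Z_{t_n}).
\]
This determines $\bar X_t$ and $\alpha_t$ as affine functions of $Z_{t_n}$, and the first claim follows by induction. For a window and an affine policy, $(X,Z)$ is a Markov process with affine dynamics and additive noise. Its cost-to-go is therefore again a polynomial of the stated kind.
\end{proof}

\begin{defi}[Envelope policy]
The \emph{envelope policy} is $\widehat\alpha_t=-G_t\,\E[X_t\mid Z_t]$, obtained from \eqref{eq:extract} with $U=\underline U$. We denote its control error, accumulated energy and excess by $\widehat\eta_t$, $\Eh_t$ and $\Eh$.
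\end{defi}

\begin{theo}[Guarantee for the envelope policy]\label{thm:upper}
Consider the model \eqref{eq:model} with any linear memory, under Assumption~\ref{ass:match}.
\begin{enumerate}[(a)]
\item If $\Ex^\star<1/4$, then $\Eh\le\Ex^\star/(1-2\sqrt{\Ex^\star})^2$.
\item For every $\gamma\ge\max\{1,\Ex^\star\}$,
\[
\log(1+\Eh)\le 2\cdot10^4\,\frac{e^\gamma}{\gamma}.
\]
\end{enumerate}
\end{theo}

The proof compares both sides with a family of linear regression problems that do not depend on the policy.

\subsection{Noise coordinates and relative entropy}
\label{subsec:coordinates}

Under any policy, the state equation can be written as
\begin{equation}\label{eq:shift}
\dl X_t=(A-BG_t)X_t\,\dl t+\sigma\,(\dl W_t+\Gamma\eta_t\,\dl t).
\end{equation}
This is the fully observed optimal loop, driven by a shifted Brownian motion. Let
\[
\mathcal H=\R^{d_x}\times(\R^{d_y})^{N_o}\times L^2([0,T];\R^{d_w}).
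\]
For $k=(k^0,k^1,\dots,k^{N_o},k^w)\in\mathcal H$, set
\[
I(k)=k^0\cdot\zeta+\sum_nk^n\cdot\xi_n+\int_0^Tk^w_s\cdot\dl W_s,\qquad
I^\alpha(k)=I(k)+\int_0^Tk^w_s\cdot\Gamma\eta_s\,\dl s.
\]
Let $\mathcal H_t$ consist of those $k$ for which $k^w$ vanishes on $(t,T]$, and let $P_t$ be the orthogonal projection onto $\mathcal H_t$.

By \eqref{eq:shift}, every coordinate of $X_t$ or $Z_t$ equals a constant plus $I^\alpha(k)$ for some $k\in\mathcal H_t$. Neither the constant nor $k$ depends on the policy. Let $\mathcal Z_t$ be the span of the vectors representing the coordinates of $Z_t$. Let $k_{t,i}$ represent the $i$th coordinate of $\lambda^{-1/2}R^{1/2}G_tX_t$. For every $r\in k_{t,i}+\mathcal Z_t$ and every policy, there is a Borel function $\psi$ such that
\begin{equation}\label{eq:error}
\eta_{t,i}=I^\alpha(r)+\psi(Z_t).
\end{equation}
The envelope policy has $\E[\widehat\eta_{t,i}\mid Z_t]=0$, so
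\begin{equation}\label{eq:projection}
\E\,\widehat\eta_{t,i}^{\,2}\le\E\,I^{\widehat\alpha}(r)^2\qquad\text{for all }r\in k_{t,i}+\mathcal Z_t.
\end{equation}

For $0\le\tau\le t$ and $L\ge1$, define the weighted residual
\begin{equation}\label{eq:rho}
\rho_t(\tau,L)=\sum_i\ \min_{r\in k_{t,i}+\mathcal Z_t}\Big(L^{-2}|P_\tau r|^2+|r-P_\tau r|^2\Big).
\end{equation}
It is bounded and piecewise continuous in $t$. The quantity $v_t=\rho_t(\tau,1)$ does not depend on $\tau$. It is the residual variance when the normalised optimal control is regressed on $Z_t$ in the fully observed loop. For $L>1$, errors due to the noise before $\tau$ are discounted. Put $\bar v=\int_0^Tv_t\,\dl t$.

\begin{lem}[Entropy bounds]\label{lem:entropy}
Let $k_1,\dots,k_p$ be orthonormal in $\mathcal H_\tau$, and let $l_1,\dots,l_q$ be orthonormal in $\mathcal H_t\ominus\mathcal H_\tau$. For any policy, the vectors $U=(I^\alpha(k_i))_i$ and $N=(I^\alpha(l_j))_j$ satisfy
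\[
\KL\big(\Law(U,N)\,\|\,\Nn_{p+q}\big)\le\tfrac12\Ex_t,\qquad
\KL\big(\Law(U,N)\,\|\,\Law(U)\otimes\Nn_q\big)\le\tfrac12(\Ex_t-\Ex_\tau).
\]
\end{lem}

\noindent\emph{Proof.} This is a standard consequence of Girsanov's theorem \cite{Fol,Leh}; see Appendix~\ref{app:entropy}.

\subsection{Lower bounds for arbitrary policies}

By \eqref{eq:error}, the control error varies linearly along any direction of the noise that leaves the memory unchanged. To make the error small, a policy must concentrate the law of the noise along that direction, and this costs entropy. Part (ii) of the next lemma shows that the cost is higher when the recent noise is left almost undisturbed. It is the source of the factor $1/\gamma$ in Theorem~\ref{thm:upper}.

\begin{lem}[Entropy cost of concentration]\label{lem:packing}
Let $a=(a',a'')\in\R^p\times\R^q$, and let $F:\R^{p+q}\to\R$ be Borel with $F(w+sa)=F(w)+s$ for all $w$ and all $s\in\R$. Let $(U,N)$ be a random vector with $\KL(\Law(U,N)\,\|\,\Nn_{p+q})\le g/2<\infty$, and put $\delta=(\E F(U,N)^2)^{1/2}$.
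\begin{enumerate}[(i)]
\item If $|a|\le1$, then $\delta\ge\max\{1-\sqrt g,\ e^{-(1+g)/2}\}$.
\item If $L\ge2$, $|a'|\le1/L$, $|a''|\le1$ and $\KL(\Law(U,N)\,\|\,\Law(U)\otimes\Nn_q)\le e^{-4L^2}$, then
\[
\delta^2\ge\min\Big\{e^{-2L^2},\ \frac{L^2e^{-g}}{800}\Big\}.
\]
\end{enumerate}
\end{lem}

\noindent\emph{Proof.} See Appendix~\ref{app:packing}.

\begin{propo}[Pointwise lower bounds]\label{prop:pointwise}
Every policy satisfies, for almost every $t$,
\begin{equation}\label{eq:pw1}
\E|\eta_t|^2\ge v_t\max\big\{(1-\sqrt{\Ex_t})_+^2,\ e^{-1-\Ex_t}\big\}.
\end{equation}
If moreover $L\ge2$, $\tau\le t$ and $\Ex_t-\Ex_\tau\le e^{-4L^2}$, then
\begin{equation}\label{eq:pw2}
\rho_t(\tau,L)\le\big(e^{2L^2}+800L^{-2}e^{\Ex_t}\big)\,\E|\eta_t|^2 .
\end{equation}
\end{propo}

\begin{proof}
Fix $L\ge1$ and a coordinate $i$. Let $r$ attain the $i$th minimum in \eqref{eq:rho}, and call the minimum $\rho$. We may assume $\rho>0$. Set
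\[
a'=\frac{L^{-2}P_\tau r}{\sqrt\rho},\qquad a''=\frac{r-P_\tau r}{\sqrt\rho},\qquad a=a'+a''.
\]
Minimality gives $a\perp\mathcal Z_t$. Also $\langle r,a\rangle=\sqrt\rho$, $|a'|\le1/L$ and $|a''|\le|a|\le1$.

Let $E$ be the span of $r$ and $\mathcal Z_t$. Choose orthonormal bases of $P_\tau E$ and $(1-P_\tau)E$, and use them to identify the sum of these spaces with $\R^p\times\R^q$. With $(U,N)$ as in Lemma~\ref{lem:entropy}, we have $I^\alpha(k)=\langle k,(U,N)\rangle$ for every $k$ in this sum. By \eqref{eq:error}, $\eta_{t,i}=\sqrt\rho\,F(U,N)$, where $\sqrt\rho\,F(w)$ is $\langle r,w\rangle$ plus a Borel function of the projection of $w$ on $\mathcal Z_t$. Hence $F(w+sa)=F(w)+s$.

By Lemma~\ref{lem:entropy}, we can apply Lemma~\ref{lem:packing} with $g=\Ex_t$. After summation over $i$, part (i) with $L=1$ gives \eqref{eq:pw1}, and part (ii) gives \eqref{eq:pw2}.
\end{proof}

Since $\dot\Ex_t=\E|\eta_t|^2$, integrating \eqref{eq:pw1} gives
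\begin{equation}\label{eq:log}
\bar v\le e\,(e^{\Ex(\alpha)}-1),\qquad\text{that is,}\qquad
J(\alpha)\ge\JFO+\frac\lambda2\log\Big(1+\frac{\bar v}{e}\Big).
\end{equation}
This raises the lower envelope by a computable amount that depends on the memory.

\subsection{Proof of Theorem~\ref{thm:upper}}

\noindent\textbf{Step 1: small and moderate excess.}
The Cauchy--Schwarz and Minkowski inequalities give $\|I^{\widehat\alpha}(r)\|_{L^2}\le|r|(1+\Eh_t^{1/2})$ for $r\in\mathcal H_t$. Thus \eqref{eq:projection} implies
\begin{equation}\label{eq:growth}
\frac{\dl}{\dl t}\Eh_t\le v_t\big(1+\Eh_t^{1/2}\big)^2\le2v_t(1+\Eh_t).
\end{equation}
Suppose a policy has excess $x^2$ with $0\le x<1/2$. By \eqref{eq:pw1}, $\sqrt{\bar v}\le x/(1-x)$. By \eqref{eq:growth}, $\Eh^{1/2}\le\sqrt{\bar v}\,(1+\Eh^{1/2})$. Since $\Eh$ is finite, $\Eh^{1/2}\le x/(1-2x)$. Taking the infimum over policies proves (a).

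For (b), by continuity in $\gamma$ we may assume that some policy $\alpha$ has $\Ex(\alpha)\le\gamma$. Equations \eqref{eq:growth} and \eqref{eq:log} give $\log(1+\Eh)\le2\bar v\le2e^{1+\gamma}$. This proves (b) for $1\le\gamma\le32$.

\medskip\noindent\textbf{Step 2: a partition adapted to the competing policy.}
Let $\gamma\ge32$ and $L=\sqrt{\gamma/8}\ge2$. The accumulated energy $\Ex_t$ of $\alpha$ is continuous. Choose $0=\tau_0<\dots<\tau_n=T$, with $n\le1+\gamma e^{\gamma/2}$, such that
\[
\Ex_{\tau_{j+1}}-\Ex_{\tau_j}\le e^{-\gamma/2}=e^{-4L^2}.
\]
Put $\rho_t=\rho_t(\tau_j,L)$ on $[\tau_j,\tau_{j+1})$. Integrating \eqref{eq:pw2}, we obtain
\begin{equation}\label{eq:rhoint}
\int_0^T\rho_t\,\dl t\le\gamma e^{\gamma/4}+6400\,\frac{e^\gamma}{\gamma}.
\end{equation}

\medskip\noindent\textbf{Step 3: growth on each interval.}
Let $y(t)=1+\Eh_t$ and $t\in[\tau_j,\tau_{j+1})$. For $r\in\mathcal H_t$, split the drift integral in $I^{\widehat\alpha}(r)$ at $\tau_j$. This gives
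\[
\E\,I^{\widehat\alpha}(r)^2\le3|P_{\tau_j}r|^2\,y(\tau_j)+3|r-P_{\tau_j}r|^2\,y(t).
\]
Use the minimisers of \eqref{eq:rho} in \eqref{eq:projection} to get $\dot y(t)\le3\rho_t\,(L^2y(\tau_j)+y(t))$. Gronwall's inequality yields
\[
y(\tau_{j+1})\le(1+L^2)\,y(\tau_j)\exp\Big(3\int_{\tau_j}^{\tau_{j+1}}\rho_t\,\dl t\Big).
\]
Multiplying over $j$ and using \eqref{eq:rhoint}, we find
\[
\log(1+\Eh)\le(1+\gamma e^{\gamma/2})\log(1+\gamma/8)+3\gamma e^{\gamma/4}+19200\,\frac{e^\gamma}\gamma .
\]
For $\gamma\ge32$, the first two terms add up to at most $e^\gamma/\gamma$. \qed

\section{Limits of the parametric approach}
\label{sec:lower}

\subsection{Policies of finite order}

\begin{defi}[Order of a policy]
A real function on a Euclidean space has \emph{order $d$} if every line can be partitioned into at most $d$ intervals on each of which the function is monotone. A policy has order $d$ if every coordinate of $\pi(t,\cdot)$ has order $d$ for every $t$.
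\end{defi}

The definition restricts neither the size of the coefficients nor their dependence on time. Affine policies have order $1$, and polynomials of degree at most $d$ have order $d$. Networks of a fixed architecture with ReLU, logistic or hyperbolic tangent activations have an order independent of their weights. So do Gaussian kernel expansions with a fixed number of centres. Indeed, these families are definable in the real exponential field, which is o-minimal \cite{Wil}, and in an o-minimal structure the members of a definable family of univariate functions have a uniformly bounded number of monotone pieces \cite[Chapter~3]{vdD}.

\begin{theo}[Matching example]\label{thm:lower}
There are universal constants $c>0$ and $\gamma_0\ge1$ with the following property. For every $\gamma\ge\gamma_0$ and all integers $K,d\ge1$, there is a problem \eqref{eq:model} with two-dimensional state, control and observation, equally spaced observation times and positive noise levels, satisfying Assumption~\ref{ass:match} with $\lambda=1$, such that
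\begin{enumerate}[(i)]
\item some policy with window length $1$ has excess at most $\gamma$;
\item every policy of order $d$ with window length $K$ has excess at least $\exp(ce^\gamma/\gamma)$.
\end{enumerate}
\end{theo}

\begin{coro}[Worst-case performance]\label{cor:main}
Fix $K,d\ge1$ and $\gamma\ge\gamma_0$. Taking the supremum over all problems \eqref{eq:model} with window length $K$ that satisfy Assumption~\ref{ass:match} and $\Ex^\star\le\gamma$, we have
\[
\exp\Big(c\,\frac{e^\gamma}\gamma\Big)\ \le\ \sup\ \inf_{\alpha\text{ of order }d}\Ex(\alpha)\ \le\ \sup\,\Eh\ \le\ \exp\Big(2\cdot10^4\,\frac{e^\gamma}\gamma\Big).
\]
The same holds if the infimum is taken over all iterates of the exact scheme started from $\underline U$.
\end{coro}

\begin{proof}
By Lemma~\ref{lem:affine}, all these iterates have order $1$, and the first is $\widehat\alpha$. A policy with window length $1$ is also a policy with window length $K$. Now apply Theorems~\ref{thm:upper} and~\ref{thm:lower}.
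\end{proof}

\subsection{Example: an unstable plant with a biased sensor}

Let $V$ and $m$ be large integers, and set
\[
\ell=\lceil6\sqrt{\log V}\rceil,\qquad\Lambda=2\ell+68,\qquad T_1=\Lambda^2V^2,\qquad T=T_1+V,\qquad\ve=m^{-1/4}.
\]
The state $X=(x,b)$ consists of an unstable coordinate and a slowly moving sensor bias. Superscripts on $\alpha$, $\eta$, $\pi$, $W$, $Y$ and $\xi$ denote coordinates. The dynamics are
\begin{equation}\label{eq:example}
\begin{aligned}
\dl x_t&=(x_t+\alpha^1_t)\,\dl t+\dl W^1_t, & x_0&=0,\\
\dl b_t&=V^{-1}(\alpha^2_t\,\dl t+\dl W^2_t), & b_0&\sim\Nn(0,m^2).
\end{aligned}
\end{equation}
At the times $t_n=n/m$, $1\le n<mT$, the controller observes
\[
Y^1_{t_n}=x_{t_n}+b_{t_n}+\ve\xi^1_n,\qquad
Y^2_{t_n}=b_{t_n}+\begin{cases}\ve\xi^2_n,&t_n<T_1,\\ m\xi^2_n,&t_n\ge T_1.\end{cases}
\]
The second sensor calibrates the first until time $T_1$, and is nearly useless afterwards. We take $Q=0$, $R=I$ and $Q_T=\diag(2,0)$. Since $B=\sigma$, Assumption~\ref{ass:match} holds with $\lambda=1$. The Riccati solution is constant, and
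\[
S_t=\diag(2,0),\qquad \JFO=T,\qquad\eta_t=(\alpha^1_t+2x_t,\ \alpha^2_t).
\]

After $T_1$, the plant is seen only through the large unknown offset $b$. A nonlinear controller can prepare for this by steering $b$ to within about $V^{-1/2}$ of the lattice $\Lambda\mathbb Z$. This costs about $\log(\Lambda^2V)$ and is paid once. From then on it reads $x$ from $Y^1$ modulo $\Lambda$. A policy of bounded order cannot perform this reduction over the whole range of $b$, and the plant diverges for a time of order $V$.

\begin{propo}[The lattice policy]\label{prop:lattice}
There are universal constants $V_0$ and $C_1\ge0$ such that, for $V\ge V_0$ and all $m$ sufficiently large in terms of $V$, some policy with window length $1$ has excess at most $\log V+\log\log V+C_1$.
\end{propo}

\noindent\emph{Proof.} See Appendix~\ref{app:lattice}.

\begin{propo}[Failure of finite order]\label{prop:failure}
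There is a universal constant $V_0$ such that, for $V\ge V_0$, all $K,d\ge1$ and all $m$ sufficiently large in terms of $V,K,d$, every policy of order $d$ with window length $K$ has excess greater than $e^V$.
\end{propo}

\noindent\emph{Proof.} See Appendix~\ref{app:failure}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $V=\lfloor e^{\gamma-C_1}/\gamma\rfloor$. For large $\gamma$ we have $V\ge V_0$ and $V\ge e^{\gamma-C_1}/(2\gamma)$. Also $\log V\le\gamma-C_1-\log\gamma$ and $\log\log V\le\log\gamma$, so $\log V+\log\log V+C_1\le\gamma$. Choose $m$ large enough for both propositions.
\end{proof}

\begin{rem}[The normalisation is necessary]
Multiply the cost in Theorem~\ref{thm:lower} by $\gamma^{-2}$. The optimal value of $J-\JFO$ is then at most $1/(2\gamma)$, while its infimum over policies of order $d$ tends to infinity with $\gamma$. Hence no guarantee is possible in terms of the unnormalised gap alone, even for nondegenerate diffusions.
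\end{rem}

\section{Conclusion}
\label{sec:conclusion}

\subsection*{Summary of contributions}
For LQG problems with matched noise, prescribed observation accuracy and linear memory, the optimal excess alone bounds the excess of one exact Hamiltonian minimisation from the lower envelope. That policy is asymptotically optimal as the optimal excess tends to zero. For a large optimal excess $\gamma$, its worst-case excess is $\exp(\Theta(e^\gamma/\gamma))$. The best policy of any fixed order and window length has the same worst case, up to the constant in the exponent.

\subsection*{Limitations}
The guarantee concerns exact conditional expectations and does not include particle or regression errors. It does not cover nonlinear models or controlled noise levels. The example depends on $K$ and $d$ through $m$, which sets the sampling rate, the noise levels and the spread of the bias. For a fixed problem, a longer window or a larger ansatz may well help, and with the full history an affine policy is optimal. Our results therefore do not conflict with the maximum principle or the experiments of \cite{BBST}.

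\subsection*{Future directions}
We have not determined the best constant in front of $e^\gamma/\gamma$, nor the worst case for a scalar state. The lattice policy is periodic in the observation after $T_1$. This suggests studying ansatz families with trainable frequencies, which have no bounded order and escape Theorem~\ref{thm:lower}. By Lemma~\ref{lem:affine}, the exact scheme would also need a nonquadratic initialisation to find such a policy.

\appendix

\section{Proofs for Section~\ref{sec:upper}}
\label{app:A}

\subsection{Proof of Lemma~\ref{lem:entropy}}
\label{app:entropy}

Let $\mathcal F_s$ be generated by $\zeta$, all the $\xi_n$, and $W$ up to time $s$. Then $W$ is an $(\mathcal F_s)$-Brownian motion, $\eta$ is progressively measurable, and $U$ is $\mathcal F_\tau$-measurable. Put $u_s=\Gamma\eta_s\mathbf 1_{(\tau,t]}(s)$. Let $u^{(j)}$ equal $u$ until $\int_0^s|u|^2$ reaches $j$, and zero afterwards. Define a probability measure by
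\[
\frac{\dl\mathbb Q_j}{\dl\Pp}=\exp\Big(-\int_0^Tu^{(j)}_s\cdot\dl W_s-\frac12\int_0^T|u^{(j)}_s|^2\dl s\Big).
\]
It agrees with $\Pp$ on $\mathcal F_\tau$, and under it $W+\int_0^\cdot u^{(j)}_s\dl s$ is an $(\mathcal F_s)$-Brownian motion. Define $N^{(j)}$ like $N$, with $u^{(j)}$ in place of $\Gamma\eta$. Under $\mathbb Q_j$, the pair $(U,N^{(j)})$ has law $\Law(U)\otimes\Nn_q$. The data processing inequality gives
\[
\KL\big(\Law(U,N^{(j)})\,\|\,\Law(U)\otimes\Nn_q\big)\le\KL(\Pp\,\|\,\mathbb Q_j)=\frac12\E\int_0^T|u^{(j)}_s|^2\dl s\le\frac12(\Ex_t-\Ex_\tau).
\]
Since $N^{(j)}\to N$ almost surely, lower semicontinuity of relative entropy proves the second inequality.

For the first, take $u_s=\Gamma\eta_s\mathbf 1_{[0,t]}(s)$ and truncate the drift in both $U$ and $N$. The truncated pair has law $\Nn_{p+q}$ under $\mathbb Q_j$, and the same argument applies. \qed

\subsection{Proof of Lemma~\ref{lem:packing}}
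\label{app:packing}

Write $\Nn=\Nn_{p+q}$. The identity for $F$ forces $a\ne0$. Under $\Nn$, conditionally on the component of $w$ orthogonal to $a$, the variable $F(w)$ is Gaussian with variance $|a|^{-2}$. Therefore
\begin{equation}\label{eq:laplace}
\int e^{-\kappa F^2/2}\,\dl\Nn\le\big(1+\kappa/|a|^2\big)^{-1/2},\qquad\kappa\ge0.
\end{equation}
Also $\Nn(F=0)=0$, so $\delta>0$ by absolute continuity. Both claims are trivial if $\delta\ge1$, so assume $\delta<1$. We use the Gibbs variational inequality: for Borel $\Theta$ bounded above,
\begin{equation}\label{eq:gibbs}
\E\,\Theta(U,N)\le\frac g2+\log\int e^\Theta\,\dl\Nn .
\end{equation}

\medskip\noindent\textbf{Step 1: proof of (i).}
Take $\Theta=-(\delta^{-2}-1)F^2/2$. Equations \eqref{eq:laplace} and \eqref{eq:gibbs} give $g\ge\delta^2-1-2\log\delta$. The right side is at least $(1-\delta)^2$ and at least $-1-2\log\delta$. This proves (i).

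\medskip\noindent\textbf{Step 2: a set that carries most of the law of $U$.}
For (ii), we may assume $\delta^2\le e^{-2L^2}$. Append one independent standard Gaussian coordinate to each of $U$ and $N$, and let $F$ ignore them. This changes neither $\delta$ nor the relative entropies. By extending $a$ in the new coordinates, we may assume $|a'|=1/L$ and $|a''|=1$. Define
\[
B_u=\{n:|F(u,n)|>1\},\qquad \theta=e^{-L^2}/16,\qquad\mathcal D=\{u:\Nn_q(B_u)\le\theta\}.
\]
By the inequalities of Chebyshev and Pinsker, the event $\{|F|>1\}$ has probability at most $\delta^2+e^{-2L^2}\le2e^{-2L^2}$ under $\Law(U)\otimes\Nn_q$. Markov's inequality gives $\Pp(U\notin\mathcal D)\le32e^{-L^2}$. Since $L\ge2$,
\begin{equation}\label{eq:bad}
\Pp(U\notin\mathcal D)\,\log L\le\tfrac12 .
\end{equation}

\medskip\noindent\textbf{Step 3: this set is sparse in the direction $a'$.}
We claim that $u$ and $u+sa'$ cannot both lie in $\mathcal D$ when $2<|s|\le L$. For every $n$, the values $F(u,n)$ and $F(u+sa',n+sa'')$ differ by more than $2$. Hence $B_u$ and $B_{u+sa'}-sa''$ cover $\R^q$. The Cauchy--Schwarz inequality, applied to the density of a Gaussian shift, gives $\Nn_q(B-h)\le e^{|h|^2/2}\Nn_q(B)^{1/2}$. If both points were in $\mathcal D$, we would obtain
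\[
1\le\theta+e^{L^2/2}\sqrt\theta\le\tfrac1{16}+\tfrac14,
\]
which is false.

\medskip\noindent\textbf{Step 4: a packing estimate.}
Write $w=(u_0+xa',\,n_0+ya'')$ with $u_0\perp a'$ and $n_0\perp a''$. Under $\Nn$, the variables $x\sim\Nn(0,L^2)$, $y\sim\Nn(0,1)$ and $(u_0,n_0)$ are independent. Fix $(u_0,n_0)$ and put $z=x-y$. Then $F(w)=x+\psi(z)$, where $\psi(z)=F(u_0,n_0-za'')$.

Let $\mathcal D_0=\{x:u_0+xa'\in\mathcal D\}$. By Step~3, for each $j\in\mathbb Z$ the set $\mathcal D_0\cap[jL,(j+1)L)$ lies in a closed interval $I_j$ of length $2$. On each such set, bound the two densities below by their maxima and integrate the remaining factor over $x\in\R$. This gives
\begin{align*}
&\int_\R\int_{\mathcal D_0}e^{-(x+\psi(z))^2/(2\delta^2)}\,p_{L^2}(x)\,p_1(x-z)\,\dl x\,\dl z\\
&\qquad\le\sqrt{2\pi}\,\delta\sum_{j\in\mathbb Z}\Big(\max_{[jL,(j+1)L]}p_{L^2}\Big)\int_\R\max_{x\in I_j}p_1(x-z)\,\dl z\\
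&\qquad=\sqrt{2\pi}\,\delta\cdot\frac2L\sum_{j\ge0}p_1(j)\cdot\big(1+2p_1(0)\big)\ \le\ \frac{8\delta}L .
\end{align*}
Here we used $\sum_{j\ge0}p_1(j)<0.7$ and $p_1(0)<0.4$. Averaging over $(u_0,n_0)$, we conclude that
\[
\int\mathbf 1_{\mathcal D}(u)\,e^{-F^2/(2\delta^2)}\,\dl\Nn\le8\delta/L.
\]

\medskip\noindent\textbf{Step 5: proof of (ii).}
Take $\Theta=-F^2/(2\delta^2)-\mathbf 1_{\{u\notin\mathcal D\}}\log L$. By \eqref{eq:bad}, $\E\,\Theta(U,N)\ge-1$. By Step~4, \eqref{eq:laplace} and $|a|\le2$,
\[
\int e^\Theta\dl\Nn\le\frac{8\delta}L+\frac{|a|\delta}L\le\frac{10\delta}L .
\]
Now \eqref{eq:gibbs} gives $\delta^2\ge L^2e^{-g}/(100e^2)$, and $100e^2<800$. \qed

\section{Proofs for Section~\ref{sec:lower}}
\label{app:B}

We take $V$ large enough that $V\ge32$, $\Lambda\le V$ and $T\le V^3$.

\subsection{Proof of Proposition~\ref{prop:lattice}}
\label{app:lattice}

We first analyse a feedback that receives noiseless measurements continuously, with bounds that hold for every value of $b_0$. We then sample it.

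\medskip\noindent\textbf{Step 1: the feedback.}
Let $\chi$ be the odd continuous function that vanishes on $[0,\ell+8]$, equals $1$ on $[\ell+9,\infty)$ and is affine in between. Put $\phi_0(y)=-2y-V\chi(y)$. Let $\phi$ be the continuous $\Lambda$-periodic function that equals $\phi_0$ on $[-\ell-33,\ell+33]$ and is affine on $[\ell+33,\ell+35]$. Then $|\phi|\le2V$. For $t\le T_1$, define
\[
H(t,b)=\Lambda\sum_{k\in\mathbb Z}p_{s(t)}(b-k\Lambda),\qquad s(t)=\frac1V+\frac{T_1-t}{V^2}.
\]
This function is smooth, positive and periodic in $b$, and it solves $\partial_tH+\partial_b^2H/(2V^2)=0$. In Steps~2--4 we run \eqref{eq:example} with $\alpha_t=\Phi(t,x_t,b_t)$, where
\[
\Phi(t,x,b)=\begin{cases}\big(\phi_0(x),\ V^{-1}\partial_b\log H(t,b)\big),&t<T_1,\\ \big(\phi(x+b),\ 0\big),&t\ge T_1.\end{cases}
\]
The map $\Phi$ is $C_V$-Lipschitz in $(x,b)$, and $|\Phi(t,x,b)|\le C_V(1+|x|)$.

\medskip\noindent\textbf{Step 2: moving the bias to the lattice.}
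Unimodality of $p_s$ gives
\begin{equation}\label{eq:wrap}
\sum_kp_s(b-k\Lambda)\le\Lambda^{-1}+p_s(0).
\end{equation}
Thus $H(T_1,\cdot)\le\Lambda\sqrt V$. Since $\Lambda^2\le s(0)\le2\Lambda^2$, the nearest lattice point alone gives $H(0,\cdot)\ge(4\pi)^{-1/2}e^{-1/8}\ge1/5$. By It\^o's formula,
\[
\dl\log H(t,b_t)=\tfrac12|\alpha^2_t|^2\dl t+\alpha^2_t\,\dl W^2_t\qquad(t<T_1).
\]
Consequently
\begin{equation}\label{eq:cost2}
\E\int_0^T|\eta^2_t|^2\dl t\le\log(25\Lambda^2V)\le\log V+\log\log V+C.
\end{equation}

The process $b$ is a Doob transform of $b_0+W^2/V$. Given $b_0$, the variable $b_{T_1}$ therefore has density $p_{\Lambda^2}(b-b_0)H(T_1,b)/H(0,b_0)$. By \eqref{eq:wrap} with $s=\Lambda^2$, its law modulo $\Lambda$ is at most $10$ times the law of $\Nn(0,1/V)$ modulo $\Lambda$.

Set $\Delta_t=0$ for $t<T_1$. For $t\ge T_1$, let $\Delta_t$ be $b_t$ minus the point of $\Lambda\mathbb Z$ nearest to $b_{T_1}$. Then $\Delta_t=\Delta_{T_1}+(W^2_t-W^2_{T_1})/V$, and the last term has variance at most $1/V$. Gaussian tail and maximal inequalities, applied to each term at level $4$, give the second of the bounds
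\begin{equation}\label{eq:offset}
\E\Delta_t^2\le\frac{11}V,\qquad\Pp\Big(\sup_{t\le T}|\Delta_t|\ge8\Big)\le22e^{-8V}.
\end{equation}

\medskip\noindent\textbf{Step 3: confining the plant.}
Let $\tau$ be the first time at which $|\Delta_t|\ge8$ or $|x_t|\ge\ell+25$. Before $\tau$, periodicity gives $\alpha^1_t=\phi_0(x_t+\Delta_t)$. Hence
\[
\dl x_t=\mu_t\,\dl t+\dl W^1_t,\qquad\mu_t=-x_t+\eta^1_t,\qquad\eta^1_t=-2\Delta_t-V\chi(x_t+\Delta_t).
\]
The term $\chi(x_t+\Delta_t)$ vanishes if $|x_t|\le\ell$, never has the sign opposite to $x_t$, and equals $\sign x_t$ if $|x_t|\ge\ell+17$. So before $\tau$ we have $\mu_t\sign x_t\le16-|x_t|$, and $\mu_t\sign x_t\le-V$ when $|x_t|\ge\ell+17$.

It follows that the It\^o drift of $\cosh(Vx_t)$ is nonpositive when $|x_t|\ge\ell+17$, and at most $V^2\cosh(V(\ell+17))$ otherwise. Optional stopping and \eqref{eq:offset} give
\begin{equation}\label{eq:escape}
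\Pp(\tau\le T)\le22e^{-8V}+(1+TV^2)\frac{\cosh(V(\ell+17))}{\cosh(V(\ell+25))}\le CV^5e^{-8V}.
\end{equation}
Likewise, before $\tau$ the It\^o drift of $e^{x_t^2/4}$ is at most $e^{x_t^2/4}(8|x_t|+\frac14-\frac38x_t^2)\le C$. Since $\ell^2/4\ge9\log V$,
\begin{equation}\label{eq:rare}
\Pp(|x_t|>\ell,\ t<\tau)\le(1+CT)e^{-\ell^2/4}\le CV^{-6}.
\end{equation}

\medskip\noindent\textbf{Step 4: the cost of regulating the plant.}
By \eqref{eq:offset} and \eqref{eq:rare},
\[
\E\int_0^{\tau\wedge T}|\eta^1_t|^2\dl t\le8V\cdot\frac{11}V+2V^2T\cdot CV^{-6}\le C.
\]
At all times $|\eta^1_t|\le2|x_t|+2V$. Before $T_1$, the drift of $x$ satisfies $x_t\mu_t\le-x_t^2$, so $\E x_t^4\le C$. After $T_1$, we have $|\alpha^1|\le2V$, and variation of constants gives $\|x_t\|_{L^4}\le CVe^V$. By the Cauchy--Schwarz inequality and \eqref{eq:escape},
\[
\E\int_{\tau\wedge T}^T|\eta^1_t|^2\dl t\le T\cdot CV^2e^{2V}\cdot\big(CV^5e^{-8V}\big)^{1/2}\le C.
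\]
Together with \eqref{eq:cost2}, this shows that the feedback $\Phi$ has excess at most $\log V+\log\log V+C$.

\medskip\noindent\textbf{Step 5: sampling.}
Let $\alpha_t=0$ on $[0,t_1)$. On $[t_n,t_{n+1})$, $n\ge1$, let
\[
\alpha_t=\begin{cases}\Phi\big(t,\ Y^1_{t_n}-Y^2_{t_n},\ Y^2_{t_n}\big),&t_n<T_1,\\ \big(\phi(Y^1_{t_n}),\ 0\big),&t_n\ge T_1.\end{cases}
\]
This policy has window length $1$. Since $T_1$ is an observation time, in both cases $\alpha_t=\Phi(t,X_{t_n}+\ve\tilde\xi_n)$ for a vector with $\E|\tilde\xi_n|^2\le3$.

The drift of \eqref{eq:example} is thus bounded by $C_V(1+|x_t|+|x_{t_n}|+|\tilde\xi_n|)$, with no dependence on $b$. Gronwall's inequality gives $\sup_t\E x_t^2\le C_V$, and hence $\E|X_t-X_{t_n}|^2\le C_V/m$ on $[t_n,t_{n+1})$. Let $X^\Phi$ and $\alpha^\Phi$ be the state and control of Steps~2--4, driven by the same $(b_0,W)$. The Lipschitz bound on $\Phi$ gives
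\[
\E\int_0^t|\alpha_s-\alpha^\Phi_s|^2\dl s\le C_V\Big(\ve^2+\frac1m+\int_0^t\E|X_s-X^\Phi_s|^2\dl s\Big).
\]
By the state equation, $\E|X_t-X^\Phi_t|^2$ is at most $C_V$ times the left side. A second application of Gronwall's inequality shows that the two control errors differ by at most $C_V(\ve^2+1/m)^{1/2}$ in $L^2(\dl t\otimes\Pp)$. For large $m$, the two excesses therefore differ by at most $1$. \qed

\subsection{Proof of Proposition~\ref{prop:failure}}
\label{app:failure}

Fix $V,K,d$. Suppose that, along a sequence $m\to\infty$, there are policies $\pi=\pi_m$ of order $d$ and window length $K$ with excess at most $e^V$. Since $\JFO=T$, they satisfy
\begin{equation}\label{eq:budget}
\E\int_0^T|\alpha_t|^2\dl t+2\,\E x_T^2\le2T+e^V.
\end{equation}
Put $T_2=T_1+1$. For $m\ge K$ and $t\in[T_2,T)$, all observations in the window are taken at or after $T_1$. Let $j$ run over their indices, and let $n$ be the largest. Define
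\[
\widetilde Z_t=\big(b_0+\ve\xi^1_j,\ b_0+m\xi^2_j\big)_j,\qquad f_t=\arctan\pi^1(t,\cdot).
\]
The vector $\widetilde Z_t$ is independent of $W$. The total variation of $f_t$ along any line is at most $2\pi d$.

\medskip\noindent\textbf{Step 1: the policy is insensitive to the plant in the reference loop.}
Let $Z^\circ_t$ be the window produced by the fully observed optimal loop. In that loop the state is
\[
x^\circ_t=\int_0^te^{-(t-s)}\dl W^1_s,\qquad b^\circ_t=b_0+W^2_t/V.
\]
Write $\widetilde Z_t=Mg$, where $M$ is linear and $g=(b_0/m,(\xi^1_j,\xi^2_j)_j)$ is standard Gaussian. With $w_j=W^2_{t_j}/V$ and $y_j=x^\circ_{t_j}+w_j$, we have $Z^\circ_t=M(g+h)$ for
\[
h=\Big(\frac{y_n}m,\ \Big(\frac{y_j-y_n}\ve,\ \frac{w_j-y_n}m\Big)_j\Big).
\]
The vector $h$ is independent of $g$. Since $|t_n-t_j|\le K/m$ and $\ve^2=m^{-1/2}$, it satisfies $\E|h|^2\le C_{K,V}\,m^{-1/2}$.

Condition on $h\neq0$, and write $g=g_\perp+sh$ with $g_\perp\perp h$. Given $g_\perp$, the density of $s$ is at most $|h|/\sqrt{2\pi}$. For any function $\varphi$ of bounded variation, $\int_\R|\varphi(s+1)-\varphi(s)|\,\dl s$ is at most the total variation of $\varphi$. Applying this to $\varphi(s)=f_t(M(g_\perp+sh))$ gives
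\begin{equation}\label{eq:insensitive}
\E\big|f_t(Z^\circ_t)-f_t(\widetilde Z_t)\big|\le\sqrt{2\pi}\,d\,\E|h|\le C_{K,V}\,d\,m^{-1/4}.
\end{equation}

\medskip\noindent\textbf{Step 2: transfer to the controlled loop.}
By Section~\ref{subsec:coordinates}, the pair $(Z_t,\widetilde Z_t)$ is a linear function of finitely many variables $I^\alpha(k)$ with orthonormal $k\in\mathcal H_t$. The pair $(Z^\circ_t,\widetilde Z_t)$ is the same function of the variables $I(k)$. By Lemma~\ref{lem:entropy} and data processing, their laws $\nu$ and $\nu^\circ$ satisfy $\KL(\nu\,\|\,\nu^\circ)\le e^V/2$. For every Borel set $E$ with $\nu^\circ(E)<1$,
\[
\nu(E)\le\frac{\KL(\nu\,\|\,\nu^\circ)+\log2}{\log(1/\nu^\circ(E))}.
\]
Apply this to $E=\{(z,\tilde z):|f_t(z)-f_t(\tilde z)|>\delta\}$ for each fixed $\delta>0$. By \eqref{eq:insensitive}, $\nu^\circ(E)\to0$ uniformly in $t$. Since $f_t$ is bounded, we obtain
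\begin{equation}\label{eq:transfer}
\sup_{T_2\le t<T}\E\big|f_t(Z_t)-f_t(\widetilde Z_t)\big|\longrightarrow0\qquad(m\to\infty).
\end{equation}

\medskip\noindent\textbf{Step 3: the control does not respond to the disturbance.}
Let $\Xi=\int_{T_2}^Te^{T-s}\dl W^1_s$ and $\varsigma=\sign\Xi$. For $\kappa>0$, write $[\,\cdot\,]_\kappa$ for truncation to $[-\kappa,\kappa]$. Since $\varsigma$ is centred and independent of $\widetilde Z_t$,
\[
\E\big(\varsigma\,[\pi^1(t,\widetilde Z_t)]_\kappa\big)=0.
\]
The number $[u]_\kappa$ is a $(1+\kappa^2)$-Lipschitz function of $\arctan u$. Hence \eqref{eq:transfer} implies $\E(\varsigma\,[\alpha^1_t]_\kappa)\to0$, uniformly in $t\in[T_2,T)$. Moreover $|u-[u]_\kappa|\le u^2/\kappa$, so \eqref{eq:budget} gives
\[
\limsup_{m\to\infty}\int_{T_2}^T\big|\E(\varsigma\,\alpha^1_t)\big|\,\dl t\le\frac{2T+e^V}\kappa .
\]
As $\kappa$ is arbitrary, the integral tends to zero.

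\medskip\noindent\textbf{Step 4: divergence.}
Variation of constants gives
\[
x_T=e^{T-T_2}x_{T_2}+\int_{T_2}^Te^{T-t}\alpha^1_t\,\dl t+\Xi .
\]
The variable $x_{T_2}$ is independent of $\varsigma$. By Step~3, $\E(\varsigma x_T)\to\E|\Xi|$. Therefore
\[
\liminf_{m\to\infty}\E x_T^2\ge(\E|\Xi|)^2=\frac{e^{2V-2}-1}\pi .
\]
Since $T\le V^3$, this contradicts \eqref{eq:budget} once $V$ exceeds a universal constant. \qed

\end{document}
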